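# Minimax Rates for Factor Augmented Matrix Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-augmented matrix regression (FAMAR), proposed by Chen, Fan and Zhu (2024), relates a response to the latent factors and the idiosyncratic part of a $p_1\times p_2$ covariate. Its theory gives an explicit rate for the low-rank coefficient only when the factors have no effect beyond the covariate. We remove this restriction and prove matching upper and lower bounds without logarithmic factors. An additional factor effect can make consistent estimation impossible. Under a separable idiosyncratic covariance, however, it corrupts only one corner of the coefficient matrix, and low rank can restore that corner. For bounded rank $r$ and $p_1\asymp p_2\asymp d$, we determine the minimax rates of all coefficients at every angle between the singular spaces and the precision-weighted loading spaces. When the additional effect is comparable to the noise, the rate for observed factors is attainable exactly down to angles of order $d^{-1/(8r)}$. No lower bound on the singular values of the coefficient is needed, and the factors may be weak.

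*Keywords:* Matrix factor models; Low-rank regression; Identification; Structured matrix completion; Minimax rates.

## 1 Introduction

Covariates recorded by unit and by indicator, such as national economic accounts, form matrices whose rows and columns move together. A regression on such data should distinguish common movements from individual shocks. The FAMAR model of Chen, Fan and Zhu (2024), henceforth CFZ, does so through

$$
y_i=\langle A,F_i\rangle+\langle B,U_i\rangle+\varepsilon_i,\qquad X_i=RF_iC^\top+U_i,\qquad i\in[n].\tag{1}
$$

Only $(y_i,X_i)$ is observed. The factor $F_i$ is $k_1\times k_2$, and the $p_1\times p_2$ matrix $B$ has rank at most $r$. We normalize $R^\top R=s_1^2I$ and $C^\top C=s_2^2I$, and put $s=s_1s_2$ and $d=p_1+p_2$. The strong factors of CFZ have $s^2=p_1p_2$.

With $\Phi=A-R^\top BC$, the response is

$$
y_i=\langle B,X_i\rangle+\langle\Phi,F_i\rangle+\varepsilon_i .
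$$

Let $\sigma$ be the noise level, and measure the additional factor effect by a bound $\|\Phi\|_F\le s\eta$. Two examples show its role.

**Example 1 (No additional effect).** If $\eta=0$, then (1) is a matrix regression with correlated covariates. The main theorem of CFZ (their Theorem 12) bounds the error in $B$ by a random tuning level, assuming restricted strong convexity. This example is the only case in which that level is evaluated (their Proposition 13). For $p_1\asymp p_2$, the resulting bound tends to zero only if $n\gg d^{4/3}$.

**Example 2 (A confounded entry).** Let $R=s_1e_1$ and $C=s_2e_1$, and let $F$, $\varepsilon$ and the entries of $U$ be independent standard normal. Then $y$ given $X$ is normal with mean $\langle B,X\rangle+s\Phi X_{11}/(1+s^2)$ and a variance depending only on $|\Phi|$. The two choices $(B,\Phi)=\pm(\theta e_1e_1^\top,-\theta(1+s^2)/s)$ therefore give the same distribution. On the other hand, if $B$ has rank one and $B_{22}\neq0$, the confounded entry is recovered as $B_{12}B_{21}/B_{22}$.

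We quantify the transition between the two situations in Example 2. Let $1/t$ be a lower bound on the sines of the angles between the singular spaces of $B$ and the precision-weighted loading spaces (Definition 5). Put $\tau=(\sigma+\eta)/\sqrt n$. For bounded $r$ and $p_1\asymp p_2$, the minimax Frobenius error for $B$ is of order

$$
\tau\sqrt d+\mu,\qquad \mu=\min\Big\{\eta,\ \tau\Big[(t^4d)^{\frac r{2r+1}}+t^2d^{\frac{r-1}{2r-1}}\Big]\Big\}.
$$

The rate for $\Phi/s$ is $\mu$. The rate for $A$ is $\beta/\sqrt n+\mu/s$, where $\beta\ge\sigma+\eta$ bounds $\|B\|_F$. For general shapes and growing rank, the minimax rate for $B$ is $\tau\sqrt{rd}$ when $t$ is bounded, and $\sigma\sqrt{rd/n}+\eta$ when the angles are unrestricted.

Low-rank regression with a well-conditioned design has the rate $\sigma\sqrt{rd/n}$ (Candès and Plan 2011; Negahban and Wainwright 2011). Sparse factor-augmented regression is studied by Fan, Lou and Yu (2024). The view of a hidden factor as a perturbation of the regression coefficient is that of Ćevid, Bühlmann and Meinshausen (2020). Hou, Gao and Tsay (2026) treat matrix regression on weak factors, with no idiosyncratic coefficient. He et al. (2024) use separable covariances to estimate loadings.

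Completing a corner from the other three blocks is the structured matrix completion of Cai, Cai and Zhang (2016). Bai and Ng (2021) and Yan and Wainwright (2024) analyze this problem under signal strength conditions. Zhu (2019) shows that a missing entry of a matrix with bounded entries cannot be estimated consistently below the spectral threshold. Our exponents come from singular values below that threshold, which remain informative about the corner. Related phenomena occur for functionals in regression (Kong and Valiant 2018) and for finite mixtures (Wu and Yang 2020). We are not aware of earlier minimax results for (1).

Section 2 constructs the estimators, Section 3 states their properties and the lower bounds, and Section 4 concludes. The supplementary material contains the proofs.

## 2 Corner Completion for FAMAR

Lower-case $x,f,u,a,b,\phi$ denote vectorizations. Write $\Gamma=C\otimes R$, $\Sigma_F=\operatorname{Cov}(f)$ and $\Sigma_u=\operatorname{Cov}(u)$. When $\Sigma_u=\Sigma_2\otimes\Sigma_1$, the population regression coefficient of $y$ on $X$ is

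$$
\Theta=B+D,\qquad \operatorname{vec}D=\Sigma_u^{-1}\Gamma\,(\Sigma_F^{-1}+\Gamma^\top\Sigma_u^{-1}\Gamma)^{-1}\phi .\tag{2}
$$

The columns of $D$ lie in $\operatorname{col}(\Sigma_1^{-1}R)$ and its rows in $\operatorname{col}(\Sigma_2^{-1}C)$. In suitable coordinates, $\Theta$ and $B$ thus differ only in a $k_1\times k_2$ corner. We estimate these coordinates, estimate $\Theta$, and replace its corner.

The inputs are $k_1,k_2$, the normalization, and the bounds $\sigma,\eta,r,t$. Split the sample into eight folds of size $\lfloor n/8\rfloor$, and let $\mathbb E_j$ denote the average over fold $j$. Below, $K\ge 2$ is a fixed constant, and $K_1,K_2$ are sufficiently large tuning constants.

### 2.1 Pre-Training and Noise-Adjusted Projection

We describe the row operations. Each has a column counterpart, obtained by transposing $X$. Put $S_j(P)=\mathbb E_j[XPX^\top]$.

**Estimating the loadings.** Start from identity matrices $P_1^{(0)},P_2^{(0)}$. For $j=1,2$, let $P_1^{(j)}$ project on the leading $k_1$ eigenvectors of $S_j(P_2^{(j-1)})$. These are the estimators of Chen and Fan (2023) and Yu et al. (2022). Next set

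$$
S=S_3(P_2^{(2)}),\qquad T=S_3(I-P_2^{(2)})/p_2 .
$$

Let $\hat P_1$ project on the image under $T^{1/2}$ of the leading $k_1$-dimensional eigenspace of $T^{-1/2}ST^{-1/2}$. This noise adjustment, in the spirit of Green et al. (1988), removes the bias due to $\Sigma_1$.

Choose $\hat R$ spanning the range of $\hat P_1$ with $\hat R^\top\hat R=s_1^2I$, and choose $\hat C$ likewise. Put $\hat\Gamma=\hat C\otimes\hat R$ and $\hat f=\hat\Gamma^\top x/s^2$.

**Estimating the covariance.** Let $T_1=S_4(I-\hat P_2)/p_2$, and let $T_2$ be its column counterpart. Set

$$
\hat\Sigma_1=\frac{p_1T_1}{\operatorname{tr}\{(I-\hat P_1)T_1\}},\qquad \hat\Sigma_2=T_2,\qquad \hat\Sigma_u=\hat\Sigma_2\otimes\hat\Sigma_1 .
$$

Let $O_1$ be orthogonal, with its first $k_1$ columns spanning $\operatorname{col}(\hat\Sigma_1^{-1/2}\hat R)$. Put $L_1=O_1^\top\hat\Sigma_1^{-1/2}$, and define $O_2,L_2$ likewise. For a coefficient matrix $M$, write $\tilde M=L_1^{-\top}ML_2^{-1}$. Partition $\tilde M$ into four blocks, with the $k_1\times k_2$ *corner* $\tilde M_{11}$ at the top left.

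### 2.2 Regression and Completion

With $\lambda_n=K_1\tau\sqrt d$, solve

$$
\hat\Theta_0\in\arg\min_M\ \tfrac12\mathbb E_5(y-\langle M,X\rangle)^2+\lambda_n\|M\|_* .
$$

On fold 6, regress $y-\langle\hat\Theta_0,X\rangle$ on $\hat f$ by least squares, and call the coefficient $\hat\gamma$. Set $\operatorname{vec}\hat\Theta=\operatorname{vec}\hat\Theta_0+\hat\Gamma\hat\gamma/s^2$ and $\check\Theta=L_1^{-\top}\hat\Theta L_2^{-1}$.

Call the problem *balanced* if $r\le K$ and $1/K\le p_1/p_2\le K$. Define

$$
\Psi=\begin{cases}(t^4d)^{\frac r{2r+1}}+t^2d^{\frac{r-1}{2r-1}}&\text{in the balanced case},\\ t^2\sqrt{rd}&\text{otherwise},\end{cases}\qquad \mu=\min\{\eta,\tau\Psi\}.
$$

If $\tau\Psi\ge\eta$, take $\hat B=\hat\Theta$. Otherwise replace the corner of $\check\Theta$ by the matrix $\hat M$ defined next, and transform back to obtain $\hat B$.

**Completion in the unbalanced case.** Take

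$$
\hat M=\check\Theta_{12}\check\Theta_{22}^\top(\check\Theta_{22}\check\Theta_{22}^\top+\tau^2rd\,I)^{-1}\check\Theta_{21}.
$$

**Completion in the balanced case.** Debias on a new fold, as in Xia (2019):

$$
Y=\check\Theta+\mathbb E_7\big[(y-\langle\hat\Theta,X\rangle)L_1XL_2^\top\big].
$$

We estimate each corner entry separately. Delete the other $k_1-1$ corner rows and $k_2-1$ corner columns of $Y$. Set the remaining corner entry to zero, and call the result $Y^\circ$. Its first row and first column are the two *anchors*. For $l\in[2r]$, put $z_l=2^lK_2\tau\sqrt d$ and

$$
G_l=\{z_lI+\mathcal H(Y^\circ)\}^{-1},\qquad \mathcal H(M)=\begin{pmatrix}0&M\\-M^\top&0\end{pmatrix}.
$$

Let $1/\omega_{1l}$ and $1/\omega_{2l}$ be the average diagonal entries of the two diagonal blocks of $G_l$. Let $\hat V_l$ be the inverse of the $2\times2$ submatrix of $G_l$ indexed by the anchors. Set

$$
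w_l=\omega_{1l}\omega_{2l},\quad \hat m_{1l}=\frac{(\hat V_l)_{11}}{\omega_{1l}},\quad \hat m_{2l}=\frac{(\hat V_l)_{22}}{\omega_{2l}},\quad \hat m_{3l}=-(\hat V_l)_{12}.
$$

For $\nu\in[0,\infty)^r$ and $g,h\in\mathbb R^r$, define

$$
m_1(w)=1+\sum_j\frac{g_j^2\nu_j^2}{\nu_j^2+w},\quad m_2(w)=1+\sum_j\frac{h_j^2\nu_j^2}{\nu_j^2+w},\quad m_3(w)=\sum_j\frac{g_jh_j\nu_j^3}{\nu_j^2+w}.\tag{3}
$$

Among triples with $\|g\|,\|h\|\le K_2t$, choose one that minimizes, up to an additive error of 1,

$$
\max_{l\in[2r]}\max\left\{\sqrt d\,\Big|\frac{m_1(w_l)}{\hat m_{1l}}-1\Big|,\ \sqrt d\,\Big|\frac{m_2(w_l)}{\hat m_{2l}}-1\Big|,\ \frac{|m_3(w_l)-\hat m_{3l}|}{\tau\sqrt{\hat m_{1l}\hat m_{2l}}}\right\}.\tag{4}
$$

The corresponding entry of $\hat M$ is $\sum_j\nu_jg_jh_j$. This fit has $3r$ variables, whatever the dimension.

**Estimating the factor coefficients.** We use least squares corrected for measurement error (Fuller 1987). With $\hat\Sigma_F=\mathbb E_8[\hat f\hat f^\top]-s^{-4}\hat\Gamma^\top\hat\Sigma_u\hat\Gamma$, set

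$$
\hat a=\hat\Sigma_F^{-1}\big(\mathbb E_8[\hat fy]-s^{-2}\hat\Gamma^\top\hat\Sigma_u\hat b\big),\qquad
\hat\phi=\big(\hat\Gamma^\top+s^{-2}\hat\Sigma_F^{-1}\hat\Gamma^\top\hat\Sigma_u\big)\operatorname{vec}(\hat\Theta-\hat B).\tag{5}
$$

## 3 Theoretical Results

### 3.1 Analysis of the Noise-Adjusted Projection

A vector $\xi$ is $a$-sub-Gaussian if $\mathbb Ee^{v^\top\xi}\le e^{a^2\|v\|^2/2}$ for all $v$. Throughout, $r\ge1$ and $\bar\sigma=\sigma+\eta>0$.

**Assumption 3.** The triples $(F_i,U_i,\varepsilon_i)$ are i.i.d. The vector $(f,u)$ is $K$-sub-Gaussian, and its covariance has eigenvalues in $[1/K,K]$. The noise $\varepsilon$ is $\sigma$-sub-Gaussian and uncorrelated with $(f,u)$. Moreover, $\operatorname{rank}B\le r$ and $\|\Phi\|_F\le s\eta$.

**Assumption 4.** $F$, $U$ and $\varepsilon$ are independent, and $U=\Sigma_1^{1/2}Z\Sigma_2^{1/2}$. The entries of $Z$ are independent and $K$-sub-Gaussian, with variance one. The unknown matrices $\Sigma_1,\Sigma_2$ have eigenvalues in $[1/K,K]$.

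CFZ assume the same product form for $U$. They do not explicitly require equal variances in $Z$ or independence of the three components. Theorem 9(a) does not use Assumption 4.

**Definition 5 (Separation).** Let $t\in[2,\infty]$. The matrix $B$ is $t$-separated if $\operatorname{dist}\{v,\operatorname{col}(\Sigma_1^{-1}R)\}\ge\|v\|/t$ for all $v\in\operatorname{col}(B)$, and $\operatorname{dist}\{v,\operatorname{col}(\Sigma_2^{-1}C)\}\ge\|v\|/t$ for all $v\in\operatorname{col}(B^\top)$.

The choice $t=\infty$ imposes no restriction. Fix $\alpha\in(0,1)$. All constants, including those hidden in $\lesssim$, depend only on $(k_1,k_2,K,\alpha)$. For a sufficiently large $K_0$, chosen after $K_1$ and $K_2$, our size conditions are

$$
n\ge K_0rd,\qquad s^2\ge K_0rd,\qquad p_1\wedge p_2\ge K_0r.\tag{6}
$$

Let $P_1,P_2$ project on $\operatorname{col}(R)$ and $\operatorname{col}(C)$, and put $\delta=\sqrt{(p_1/p_2+p_2/p_1)/n}$.

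**Proposition 6.** *Under Assumptions 3–4 and (6), with probability at least $1-\alpha$,*

$$
\|\hat P_j-P_j\|\lesssim s^{-1}\sqrt{p_j/n},\qquad \|\hat\Sigma_j-\Sigma_j\|\lesssim\delta,\qquad j=1,2,
$$

*after $(\Sigma_1,\Sigma_2)$ is rescaled to $(\Sigma_1/c_1,c_1\Sigma_2)$ for some $c_1\asymp1$.*

**Remark 1.** For strong factors, the row loading rate is $(np_2)^{-1/2}$, as in Theorem 9 of CFZ. Here no upper bound on $n$ is needed.

### 3.2 Properties of the Completed Corner

**Proposition 7.** *Under Assumptions 3–4 and (6), we have $\|D\|_F\lesssim\eta$. With probability at least $1-\alpha$,*

$$
\|\hat\Theta-\Theta\|_F\lesssim\tau\sqrt{rd},\qquad \|R^\top(\hat\Theta-\Theta)C\|_F\lesssim\tau .
$$

**Theorem 8.** *Suppose also that $B$ is $t$-separated and $\tau\Psi<\eta$. Then $\|\hat M-\tilde B_{11}\|_F\lesssim\tau\Psi$ with probability at least $1-\alpha$.*

**Remark 2.** In the balanced case with bounded $t$, the error is $\tau d^{r/(2r+1)}$. This is polynomially smaller than $\tau\sqrt d$, the operator norm of the noise in $Y$. By Theorem 10, the dependence of the exponent on $r$ is unavoidable.

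### 3.3 Minimax Rates of the FAMAR Coefficients

#### 3.3.1 Upper Bounds

The factors are defined only up to rotation. Let $H_1,H_2$ be the orthogonal polar factors of $\hat R^\top R$ and $\hat C^\top C$, and put

$$
\mathcal L_B=\|\hat B-B\|_F,\qquad \mathcal L_A=\|H_1^\top\hat AH_2-A\|_F,\qquad \mathcal L_\Phi=s^{-1}\|H_1^\top\hat\Phi H_2-\Phi\|_F .
$$

**Theorem 9.** *(a) Under Assumption 3 and $n\ge K_0rd$, with probability at least $1-\alpha$,*

$$
\|\hat\Theta_0-B\|_F\lesssim\sigma\sqrt{rd/n}+\eta .
$$

*(b) Under Assumptions 3–4 and (6), if $B$ is $t$-separated, then with probability at least $1-\alpha$,*

$$
\mathcal L_B\lesssim\tau\sqrt{rd}+\mu,\qquad \mathcal L_A\lesssim\frac{\bar\sigma+\|B\|_F}{\sqrt n}+\frac\mu s,\qquad \mathcal L_\Phi\lesssim\mu .
$$

**Remark 3.** For $\eta=0$, bounded $r$ and $\sigma\asymp1$, Proposition 13 of CFZ gives

$$
\sqrt{\log d/n}+(\log n/n)^{1/4}\big(1+\sqrt{p_1p_2/n}\big).
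$$

When $p_1\asymp p_2$, this exceeds our rate $\sqrt{d/n}$ by a factor of order at least $(\log n)^{1/4}\{(n/d^2)^{1/4}+(d^2/n)^{1/4}\}$. Their simplified display omits the term $(\log n/n)^{1/4}$. That version falls below our lower bound when $n\gg d^2\log n$, so it cannot hold uniformly over the class of Theorem 10.

#### 3.3.2 Lower Bounds

Fix $\beta\ge\bar\sigma$. Let $\mathcal P$ be the set of models satisfying Assumptions 3–4 in which $B$ is $t$-separated and $\|B\|_F\le\beta$. An estimator is any function of the data returning $(\hat R,\hat C,\hat A,\hat B,\hat\Phi)$.

**Theorem 10.** *Assume (6), and assume that $k_1k_2\ge2$ or $\eta\le\sigma$. There is a constant $c>0$ with the following property. For every estimator, each inequality below holds with probability at least $1/4$ under some model in $\mathcal P$.*

*(a) $\mathcal L_B\ge c\tau\sqrt{rd}$ and $\mathcal L_A\ge c\beta/\sqrt n$.*

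*(b) If the problem is balanced or $t=\infty$: $\mathcal L_B\ge c\mu$, $\mathcal L_A\ge c\mu/s$ and $\mathcal L_\Phi\ge c\mu$.*

Hence all three bounds in Theorem 9(b) are minimax optimal if the problem is balanced or $t=\infty$. If $t$ is bounded, the bounds for $A$ and $B$ are optimal for all shapes and ranks allowed by (6). Taking $t=\infty$ also shows that Theorem 9(a) is optimal.

**Remark 4.** Consider the balanced case with $\eta\asymp\sigma$ and $n/d\to\infty$. Without separation, $B$ cannot be estimated consistently. An oracle observing $(F_i,U_i)$ has the rate $\sigma\sqrt{d/n}$. This rate is attainable from $(y_i,X_i)$ if and only if $\Psi\lesssim\sqrt d$, that is, $t\lesssim d^{1/(8r)}$.

**Remark 5.** CFZ state the rate $\|A\|_F/\sqrt{np_1p_2}$ for $A$. Their proof takes $\|A\|_F$ of order $p_1p_2$, $\|B\|_*$ bounded and $n\ll p_1^2p_2^2$. In that regime, (5) with $\hat b=0$ has the same rate, by (16) below. The stated rate does not extend to all $A$: the indistinguishable models in Example 2 have $A=\mp\theta/s$.

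**Remark 6.** Separability cannot simply be dropped from Theorem 9(b). Take a Gaussian model with $k_1=k_2=1$, $\operatorname{Var}F=1$, $\Phi=s\eta$ and $C=s_2e_1$. With $\sin\psi=1/(4s^2)$, let

$$
R_\pm=s_1(e_1\cos\psi\pm e_2\sin\psi),\qquad B_\pm=\eta\,e_2(e_2\mp e_1/4)^\top .
$$

Put $\Sigma_x=I+s^2(e_1\otimes e_1)(e_1\otimes e_1)^\top$ and $\Sigma_u^\pm=\Sigma_x-\Gamma_\pm\Gamma_\pm^\top$, so that $\|\Sigma_u^\pm-I\|=1/4$. Both models have covariate covariance $\Sigma_x$, the same regression vector $b_\pm+\Sigma_x^{-1}\Gamma_\pm\Phi$, and the same conditional variance. Yet $\|B_+-B_-\|_F=\eta/2$, although the singular spaces are more than $60^\circ$ from the loading spaces.

## 4 Conclusion

The cost of an additional factor effect in FAMAR is the cost of completing one corner of a low-rank matrix. We have determined it at every separation level for bounded rank and comparable dimensions. For other shapes or growing rank, our bounds for $A$ and $B$ match when $t$ is bounded or infinite, and the intermediate range remains open. Adaptation to the bounds $(\sigma,\eta,r,t)$ and the numerical performance of the estimator are also left for future work.

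# Supplementary Material

## A Notation and Standard Facts

The symbol $\|\cdot\|$ is the operator or Euclidean norm, and $O(a)$ is a term of norm $\lesssim a$. We treat each fold as having size $n$, which changes only constants. When using a fold, we condition on the earlier ones, and $\mathbb E$ averages over a fresh observation.

The upper bounds involve a bounded number of events. Each has probability as close to one as required once its constant is enlarged, so we leave the union bound implicit. Put $\delta_0=s^{-1}\sqrt{d/n}$. Under (6),

$$
\delta_0\le n^{-1/2}\le\delta\le\sqrt{d/n}.
$$

We use the Davis–Kahan theorem and three facts from Vershynin (2018, Chapters 2, 4, 6 and 9).

**(F1)** Suppose $\rho$ is $a$-sub-Gaussian, $W$ is a $q_1\times q_2$ matrix with $O(1)$-sub-Gaussian vectorization, and $n\ge q_1+q_2$. Bernstein's inequality and nets give $\|(\mathbb E_j-\mathbb E)[\rho W]\|\lesssim a\sqrt{(q_1+q_2)/n}$. Also $\mathbb E\|W\|^8\lesssim(q_1+q_2)^4$.

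**(F2)** (Hanson–Wright.) If $\zeta$ has independent $O(1)$-sub-Gaussian coordinates, then $|\zeta^\top M\zeta-\mathbb E\zeta^\top M\zeta|\lesssim\|M\|_F\sqrt v+\|M\|v$ with probability at least $1-2e^{-v}$.

**(F3)** (Matrix deviation.) If the $w_i$ are i.i.d., isotropic and $O(1)$-sub-Gaussian, and $\zeta$ is standard Gaussian, then

$$
\mathbb E\sup_{v\in\mathcal T}\Big|\Big(\sum_{i\le n}\langle w_i,v\rangle^2\Big)^{1/2}-\sqrt n\|v\|\Big|\lesssim\mathbb E\sup_{v\in\mathcal T}|\langle\zeta,v\rangle| .
$$

## B Proof of Proposition 6

Let $P$ be an orthogonal projection independent of fold $j$, and put $G(P)=\mathbb E_j[FC^\top PCF^\top]$. Then

$$
S_j(P)=RG(P)R^\top+\operatorname{tr}(P\Sigma_2)\Sigma_1+O\Big(\big(s_1\|PC\|+\sqrt{\operatorname{rank}P}\big)\sqrt{p_1/n}\Big).\tag{7}
$$

For the cross term, condition on the factors. For unit $v,v'$, the sum $\sum_iv^\top U_iPCF_i^\top v'$ is $O(\sqrt n\|PC\|)$-sub-Gaussian, and we take nets. For the quadratic term, the vectors $Z_i^\top\Sigma_1^{1/2}v$ have independent coordinates. Apply (F2) with $M=I_n\otimes\Sigma_2^{1/2}P\Sigma_2^{1/2}$ and take a net over $v$. This proves (7).

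The eigenvalues of $\mathbb E_j[FF^\top]$ are of order one. Up to constants, those of $G(P)$ therefore lie between the extreme eigenvalues of $C^\top PC$.

On fold 1, the first term in (7) has $k_1$ eigenvalues of order $s^2$, and the rest is $O(p_2+s)$. Hence $\|P_1^{(1)}-P_1\|\le1/2$, and the same holds for columns. On fold 2, the signal is again of order $s^2$ and the rest is $O(s)$. Thus $\|P_j^{(2)}-P_j\|\lesssim1/s$.

On fold 3, put $P=P_2^{(2)}$, so that $s_1\|(I-P)C\|\lesssim1$. With $c'=\operatorname{tr}\{(I-P)\Sigma_2\}/p_2\asymp1$,

$$
T=RG(I-P)R^\top/p_2+c'\Sigma_1+O(\delta).
$$

The first term is positive semidefinite and $O(1)$, so the eigenvalues of $T$ are of order one. For $\gamma=\operatorname{tr}(P\Sigma_2)/c'\asymp1$, the terms in $\Sigma_1$ cancel in

$$
S-\gamma T=RG'R^\top+O(s\sqrt{p_1/n}),
$$

where $RG'R^\top$ has $k_1$ eigenvalues of order $s^2$. The matrices $T^{-1/2}ST^{-1/2}$ and $T^{-1/2}(S-\gamma T)T^{-1/2}$ have the same leading eigenspace. By Davis–Kahan, it is within angle $O(s^{-1}\sqrt{p_1/n})$ of $\operatorname{col}(T^{-1/2}R)$. Applying $T^{1/2}$ proves the first claim.

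Finally, let $c_j=\operatorname{tr}\{(I-\hat P_j)\Sigma_j\}/p_j\asymp1$. Since $s_1\|(I-\hat P_2)C\|\lesssim\sqrt{p_2/n}$, equation (7) gives $T_1=c_2\Sigma_1+O(\delta)$. Similarly $T_2=c_1\Sigma_2+O(\delta)$. Hence $\operatorname{tr}\{(I-\hat P_1)T_1\}/p_1=c_1c_2+O(\delta)$, and the second claim follows. ∎

From now on we use the rescaled $\Sigma_1,\Sigma_2$. This changes neither $Z$ nor Definition 5.

## C Analysis of the Regression Step

Put $\mathcal N(\Delta)=(\|R^\top\Delta C\|_F^2+\|\Delta\|_F^2)^{1/2}$. The next lemma adapts the argument of Negahban and Wainwright (2011) to this norm.

**Lemma 11.** *Let Assumption 3 hold and $n\ge K_0rd$. Let $\Theta'$ be a fixed matrix of rank at most $r'=r+k_1$. Suppose $e'=y-\langle\Theta',X\rangle$ is $O(\bar\sigma)$-sub-Gaussian and $|\mathbb E[e'\langle\Delta,X\rangle]|\le b_0\mathcal N(\Delta)$ for all $\Delta$, where $b_0\lesssim\bar\sigma$. Then $\mathcal N(\hat\Theta_0-\Theta')\lesssim\tau\sqrt{rd}+b_0$.*

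*Proof.* Let $\Delta=\hat\Theta_0-\Theta'$, and note that $\langle\Delta,X\rangle=\langle R^\top\Delta C,F\rangle+\langle\Delta,U\rangle$. For large $K_1$, (F1) bounds both $\|(\mathbb E_5-\mathbb E)[e'F]\|_F$ and $\|(\mathbb E_5-\mathbb E)[e'U]\|$ by $\lambda_n/2$. Decomposability of the nuclear norm gives

$$
\|\Theta'\|_*-\|\Theta'+\Delta\|_*\le2\sqrt{2r'}\|\Delta\|_F-\|\Delta\|_* .
$$

Optimality of $\hat\Theta_0$ now implies

$$
\tfrac12\mathbb E_5\langle\Delta,X\rangle^2+\tfrac12\lambda_n\|\Delta\|_*\le(b_0+4\lambda_n\sqrt{r'})\,\mathcal N(\Delta).\tag{8}
$$

Thus $\Delta$ lies in the cone $\|\Delta\|_*\le(2b_0/\lambda_n+8\sqrt{r'})\mathcal N(\Delta)$.

Whiten $(f,u)$ and apply (F3) to the pairs $(R^\top\Delta C,\Delta)$ in this cone with $\mathcal N(\Delta)=1$. By duality of the nuclear and operator norms, the right side of (F3) is

$$
\lesssim1+\sqrt d\,(b_0/\lambda_n+\sqrt r)\lesssim\sqrt n/K_1+\sqrt{rd}.
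$$

For large $K_1$ and $K_0$, it follows that $\mathbb E_5\langle\Delta,X\rangle^2\gtrsim\mathcal N(\Delta)^2$ throughout the cone. Substitute this in (8). ∎

**Proof of Theorem 9(a).** Take $D'=R\Phi C^\top/s^2$ and $\Theta'=B+D'$. Then $\|D'\|_F\le\eta$ and $e'=\varepsilon-\langle D',U\rangle$. Lemma 11 applies with $b_0\lesssim\eta$, and $\tau\sqrt{rd}\le\sigma\sqrt{rd/n}+\eta$. ∎

**Proof of Proposition 7.** Let $m=(\Sigma_F^{-1}+\Gamma^\top\Sigma_u^{-1}\Gamma)^{-1}\phi$. Then $\|m\|\lesssim\eta/s$, so $\|D\|_F\lesssim\eta$. From (2),

$$
\phi-\Gamma^\top\operatorname{vec}D=\Sigma_F^{-1}m=s^{-2}\Sigma_F^{-1}\Gamma^\top\Sigma_u\operatorname{vec}D.\tag{9}
$$

Consequently $e=y-\langle\Theta,X\rangle=\varepsilon+m^\top\Sigma_F^{-1}f-\langle D,U\rangle$ is $O(\bar\sigma)$-sub-Gaussian, and $\mathbb E[ex]=\Gamma m-\Gamma m=0$. Lemma 11 with $b_0=0$ gives $\mathcal N(\hat\Theta_0-\Theta)\lesssim\tau\sqrt{rd}$.

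Put $H=H_2\otimes H_1$ and $\bar H=\hat\Gamma^\top\Gamma/s^2$. The singular values of $\hat R^\top R/s_1^2$ and $\hat C^\top C/s_2^2$ are cosines of principal angles. Proposition 6 therefore gives

$$
\|\Gamma-\hat\Gamma H\|\lesssim s\delta_0,\qquad\|\bar H-H\|\lesssim\delta_0^2 .\tag{10}
$$

Thus $\hat f=\bar Hf+\hat\Gamma^\top u/s^2$ is $O(1)$-sub-Gaussian, with covariance eigenvalues of order one.

The residual $\rho_0=y-\langle\hat\Theta_0,X\rangle$ is $O(\bar\sigma)$-sub-Gaussian. Since $\mathbb E[\hat fe]=0$, we have $\|\mathbb E[\hat f\rho_0]\|\lesssim\tau\sqrt{rd}$. The normal equations and (F1) give $\|\hat\gamma\|\lesssim\tau\sqrt{rd}$ and $\mathbb E[\hat f(\rho_0-\hat f^\top\hat\gamma)]=O(\tau)$.

Let $\Delta=\hat\Theta-\Theta$. The first of these bounds gives $\|\Delta\|_F\lesssim\tau\sqrt{rd}$. The second reads

$$
\bar H\Sigma_F\operatorname{vec}(R^\top\Delta C)+s^{-2}\hat\Gamma^\top\Sigma_u\operatorname{vec}\Delta=O(\tau).
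$$

Its second term is $O(\tau\sqrt{rd}/s)=O(\tau)$, which finishes the proof. ∎

## D Analysis of the Completion Step

We state two lemmas for the balanced case, prove Theorem 8, and then prove the lemmas. The first is an elementary isotropic law; see Bloemendal et al. (2014) for such laws with independent entries.

**Lemma 12.** *Let $\rho=\rho'+\langle D',Z\rangle$, where $\rho'$ is $O(\bar\sigma)$-sub-Gaussian and independent of $Z$, and $\|D'\|_F\lesssim\bar\sigma$. Put $N=(\mathbb E_7-\mathbb E)[\rho Z]$. Let $Q_1,Q_2$ be fixed matrices with orthonormal columns, and let $z\asymp\tau\sqrt d$. There are scalars $\gamma_1,\gamma_2$ such that, for each fixed $\Lambda$ with $\|\Lambda\|_*\le1$,*

$$
\mathbb E\Big(\operatorname{tr}\Lambda\big[\{zI+\mathcal H(Q_1^\top NQ_2)\}^{-1}-\operatorname{diag}(\gamma_1I,\gamma_2I)\big]\Big)^2\lesssim\tau^2/z^4 .
$$

**Lemma 13.** *Let $w_1,\dots,w_{2r}\ge d\tau^2$. Suppose these numbers and their pairwise distances are all of order $d\tau^2$. Let $(\nu,g,h)$ and $(\nu',g',h')$ define functions $m_i$ and $m_i'$ by (3), with $g,h,g',h'$ of norm $O(t)$. Suppose that, at every $w_l$,*

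$$
|m_1-m_1'|\lesssim\frac{m_1}{\sqrt d},\qquad|m_2-m_2'|\lesssim\frac{m_2'}{\sqrt d},\qquad|m_3-m_3'|\lesssim\tau\sqrt{m_1m_2'} .
$$

*Then $|\sum_j\nu_jg_jh_j-\sum_j\nu_j'g_j'h_j'|\lesssim\tau\Psi$.*

### D.1 Proof of Theorem 8

**Step 1: the new coordinates.** The map $L_1^{-\top}$ has singular values of order one. It sends $\operatorname{col}(\hat\Sigma_1^{-1}\hat R)$ onto the span of the first $k_1$ coordinates. By Proposition 6, $\operatorname{col}(\hat\Sigma_1^{-1}\hat R)$ is within angle $O(\delta)$ of $\operatorname{col}(\Sigma_1^{-1}R)$. The same holds for columns, so

$$
\text{the part of }\tilde D\text{ outside the corner has Frobenius norm }\lesssim\delta\eta.\tag{11}
$$

The condition $\tau\Psi<\eta$ implies $\Psi<\sqrt n$. Hence $t\delta\lesssim n^{-1/4}$ in the balanced case, and $t\delta\le(d/n)^{1/4}$ otherwise. In both cases $t\delta$ is small.

By separation, the first $k_1$ coordinates of any $v\in\operatorname{col}(\tilde B)$ then have norm at most $K_2t$ times that of the remaining ones. In particular, they are a linear function of the remaining ones. The same holds for the row space. We obtain $J_1,J_2$ with $\|J_j\|\le K_2t$ and

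$$
\tilde B_{12}=J_1^\top\tilde B_{22},\qquad\tilde B_{21}=\tilde B_{22}J_2,\qquad\tilde B_{11}=J_1^\top\tilde B_{22}J_2.\tag{12}
$$

**Step 2: the unbalanced case.** Let $\varrho=\tau\sqrt{rd}$. By Proposition 7 and (11), $\check\Theta=\tilde B+O(\varrho)$ outside the corner. Thus

$$
\check\Theta_{12}=J_1^\top\check\Theta_{22}+O(t\varrho),\qquad \check\Theta_{21}=\check\Theta_{22}J_2+O(t\varrho).
$$

Put $\Lambda=\check\Theta_{22}^\top(\check\Theta_{22}\check\Theta_{22}^\top+\varrho^2I)^{-1}$. The singular value decomposition gives

$$
\|\Lambda\|\le\frac1{2\varrho},\qquad\|\check\Theta_{22}\Lambda\|,\ \|\Lambda\check\Theta_{22}\|\le1,\qquad\|\check\Theta_{22}\Lambda\check\Theta_{22}-\check\Theta_{22}\|\le\frac\varrho2 .
$$

Expanding $\hat M=\check\Theta_{12}\Lambda\check\Theta_{21}$ gives $\hat M=\tilde B_{11}+O(t^2\varrho)$, as required. From here on the problem is balanced, so $\delta\asymp n^{-1/2}$.

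**Step 3: reduction to signal plus noise.** Let $\Delta=\hat\Theta-\Theta$ and $\rho=e-\langle\Delta,X\rangle$. By Proposition 7 and its proof, $\rho$ has the form required in Lemma 12. By (F1), $\|N\|\lesssim\tau\sqrt d$. Since $\mathbb E[eX]=0$,

$$
\mathbb E_7[\rho X]=RG'C^\top-\Sigma_1\Delta\Sigma_2+\Sigma_1^{1/2}N\Sigma_2^{1/2},
$$

where $G'=(\mathbb E_7-\mathbb E)[\rho F]-\mathbb E[F\langle F,R^\top\Delta C\rangle]=O(\tau)$.

Multiply by $L_1$ on the left and $L_2^\top$ on the right. By (10), the first term becomes a matrix supported on the corner, plus $O(s\delta_0\tau)=O(\tau)$. The other two become $-\tilde\Delta$ and $O_1^\top NO_2$, up to $O(\delta\tau\sqrt d)=O(\tau)$. Together with (11), this shows that $Y=\tilde B+O_1^\top NO_2+O(\tau)$ outside the corner.

Fix a corner entry $\theta$ of $\tilde B$. By (12), $\theta=\bar g^\top M_0\bar h$, where $M_0=\tilde B_{22}$ and $\bar g,\bar h$ are columns of $J_1,J_2$. A fixed entry of $O_1^\top NO_2$ is $O(\tau)$. Therefore

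$$
Y^\circ=M^\circ+N',\qquad M^\circ=\begin{pmatrix}0&\bar g^\top M_0\\M_0\bar h&M_0\end{pmatrix},\qquad N'=Q_1^\top NQ_2+O(\tau),
$$

where $Q_j$ consists of the retained columns of $O_j$. Choose $K_2\ge1$ large enough that $\|N'\|\le K_2\tau\sqrt d$.

Let $\nu$ list the $r$ largest singular values of $M_0$. Let $g,h$ be the coordinates of $\bar g,\bar h$ along the corresponding singular vectors. This triple is feasible in (4), and $\theta=\sum_j\nu_jg_jh_j$.

**Step 4: the resolvent.** Fix $l$ and drop it from the notation. Put $G^0=\{zI+\mathcal H(N')\}^{-1}$. Since $\mathcal H$ is skew-symmetric, $G$ and $G^0$ have norm at most $1/z$. Their difference has rank at most $2r+2$. The average diagonal entries of their diagonal blocks thus differ by $O(1/(dz))=O(\tau/z^2)$.

The diagonal blocks of $G^0$ are $z(z^2I+N'N'^\top)^{-1}$ and $z(z^2I+N'^\top N')^{-1}$. Their eigenvalues lie in $[0.8/z,1/z]$. Hence $\omega_1,\omega_2\in[z,1.3z]$, and the nodes $w_l$ satisfy the conditions of Lemma 13.

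Let $W$ have as columns the two anchor coordinate vectors, followed by the $2r$ singular vectors of $M_0$ padded with zeros. These columns are orthonormal and do not depend on fold 7. The matrix $\mathcal H(M^\circ)$ is supported on their span. Put $\Omega=\operatorname{diag}(\omega_1I,\omega_2I)$.

The $O(\tau)$ term in $N'$ changes the resolvent by $O(\tau/z^2)$. Apply Lemma 12 and Chebyshev's inequality to the entries of $W^\top G^0W$ and to the two average diagonals. This gives

$$
W^\top G^0W=W^\top\Omega^{-1}W+O(\tau/z^2).
$$

Since $\tau/z\asymp d^{-1/2}$ is small, inversion yields $(W^\top G^0W)^{-1}=W^\top\Omega W+O(\tau)$.

The inverse of a compressed inverse is a Schur complement. Adding a matrix supported on $\operatorname{col}(W)$ adds its compression to that Schur complement. Consequently

$$
(W^\top GW)^{-1}=\mathcal M+\Xi,\qquad\mathcal M=W^\top\{\Omega+\mathcal H(M^\circ)\}W,\qquad\|\Xi\|\lesssim\tau .
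$$

Thus $\hat V$ is the Schur complement of $\mathcal M+\Xi$ onto the anchors. Direct block inversion shows that the corresponding Schur complement of $\mathcal M$ is

$$
V=\begin{pmatrix}\omega_1m_1(w)&-m_3(w)\\m_3(w)&\omega_2m_2(w)\end{pmatrix},\qquad w=\omega_1\omega_2 .\tag{13}
$$

**Step 5: relative errors.** For $j=1,2$, let $v_j$ be the vector with anchor part $e_j$ for which $\mathcal Mv_j$ vanishes off the anchors. Define $v_j'$ in the same way from $\mathcal M^\top$, and $\hat v_j$ from $\mathcal M+\Xi$. Then

$$
\hat V_{ij}-V_{ij}=v_i'^\top\Xi\hat v_j .
$$

The symmetric part of $\mathcal M$ is at least $zI$. Hence $z\|v_j\|^2\le v_j^\top\mathcal Mv_j=V_{jj}$, and likewise $z\|v_j'\|^2\le V_{jj}$.

The vector $\hat v_j-v_j$ vanishes on the anchors, so it is orthogonal to $(\mathcal M+\Xi)\hat v_j-\mathcal Mv_j$. This gives $z\|\hat v_j-v_j\|\le\|\Xi\|\|\hat v_j\|$, and thus $\|\hat v_j\|\le2\|v_j\|$. We conclude that

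$$
|\hat V_{ij}-V_{ij}|\lesssim d^{-1/2}\sqrt{V_{ii}V_{jj}} .\tag{14}
$$

By (13) and (14), criterion (4) is $O(1)$ at the true triple, and hence also at the fitted one. Since $d$ is large, both triples satisfy $m_i(w_l)\asymp\hat m_{il}$ for $i=1,2$. They therefore satisfy the hypotheses of Lemma 13, which bounds the error in $\theta$ by $O(\tau\Psi)$. There are only $k_1k_2$ corner entries, so the theorem follows. ∎

### D.2 Proof of Lemma 12

Let $\psi(N)=\operatorname{tr}\Lambda\{zI+\mathcal H(Q_1^\top NQ_2)\}^{-1}$. Its $j$th derivative in directions $M_1,\dots,M_j$ is bounded by $j!\,z^{-j-1}\prod_i\|M_i\|$.

Write $N=\sum_i\xi_i$ with $\xi_i=(\rho_iZ_i-\mathbb E[\rho Z])/n$. By (F1), $\mathbb E\|\xi_i\|^4\lesssim\bar\sigma^4d^2/n^4$. Independence of the entries of $Z$ gives

$$
n^2\operatorname{Cov}(\operatorname{vec}\xi_i)=\mathbb E[\rho^2]I+\operatorname{vec}D'(\operatorname{vec}D')^\top+\operatorname{diag}\{(\mathbb EZ_{ab}^4-3)D_{ab}'^2\}.
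$$

The last two terms have nuclear norm $\lesssim\bar\sigma^2$.

Following Lindeberg's method (see Chatterjee 2006), replace the $\xi_i$ one at a time by matrices with i.i.d. normal entries of mean zero and variance $\mathbb E[\rho^2]/n^2$. By Taylor expansion, the total change in $\mathbb E\psi$ is

$$
\lesssim\frac{\bar\sigma^2}{nz^3}+\frac{\bar\sigma^3d^{3/2}}{n^2z^4}\lesssim\frac\tau{z^2}\Big(\frac1{\sqrt d}+\sqrt{\frac dn}\Big).
$$

By orthogonal invariance, the expected Gaussian resolvent has the form $\operatorname{diag}(\gamma_1I,\gamma_2I)$.

It remains to bound the variance. We have

$$
|\psi(N)-\psi(N-\xi_i)|\le|\langle\nabla\psi(N-\xi_i),\xi_i\rangle|+z^{-3}\|\xi_i\|^2 .
$$

The gradient here is independent of $\xi_i$ and has Frobenius norm at most $z^{-2}$. The Efron–Stein inequality gives

$$
\operatorname{Var}\psi(N)\le\sum_i\mathbb E\{\psi(N)-\psi(N-\xi_i)\}^2\lesssim\frac{\tau^2}{z^4}+\frac{\tau^4d^2}{nz^6}\lesssim\frac{\tau^2}{z^4}.\qquad∎
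$$

### D.3 Proof of Lemma 13

Rescale so that $\tau=1$. Put

$$
\mathcal J(w)=(m_3-m_3')^2+w(m_1-m_1')(m_2-m_2'),\qquad\Pi(w)=\prod_{j\le r}(\nu_j^2+w),
$$

and define $\Pi'$ likewise from $\nu'$.

The key fact is that $\mathcal J\Pi\Pi'$ is a polynomial of degree at most $2r-1$. To see this, expand $\mathcal J$ over pairs of the $2r$ components. A component paired with itself contributes

$$
\frac{g_j^2h_j^2\nu_j^6+wg_j^2h_j^2\nu_j^4}{(\nu_j^2+w)^2}=\frac{g_j^2h_j^2\nu_j^4}{\nu_j^2+w}.
$$

A pair of different components contributes a linear function of $w$ divided by two different factors of $\Pi\Pi'$. This proves the fact.

By hypothesis, $|\mathcal J(w_l)|\lesssim m_1(w_l)m_2'(w_l)$. Let $w_0=d/\chi$ with $\chi\ge1$. The Lagrange basis polynomials of the nodes are $O(1)$ on $[0,d]$, so

$$
|\mathcal J(w_0)|\lesssim\max_l\ \frac{m_1(w_l)\Pi(w_l)}{\Pi(w_0)}\cdot\frac{m_2'(w_l)\Pi'(w_l)}{\Pi'(w_0)} .
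$$

Order the components so that $\nu_1$ is largest. Then $m_1(w)\le1+\|g\|^2\nu_1^2/(\nu_1^2+w)$, and therefore

$$
m_1(w_l)\frac{\nu_1^2+w_l}{\nu_1^2+w_0}\le\frac{w_l}{w_0}+\|g\|^2\lesssim\chi+t^2 .
$$

Each of the other $r-1$ factors of $\Pi(w_l)/\Pi(w_0)$ is $O(\chi)$. The same bounds hold for the primed triple. Hence $|\mathcal J(w_0)|^{1/2}\lesssim\chi^{r-1}(\chi+t^2)$.

At $w_0$, both $|m_1-m_1'|$ and $|m_2-m_2'|$ are $O(t^2)$. Moreover, for either triple,

$$
\Big|m_3(w_0)-\sum_j\nu_jg_jh_j\Big|\le\sum_j|g_jh_j|\frac{\nu_jw_0}{\nu_j^2+w_0}\lesssim t^2\sqrt{w_0}.
$$

The difference to be bounded is thus $\lesssim t^2\sqrt{d/\chi}+\chi^r+t^2\chi^{r-1}$. Choose

$$
\chi=\min\big\{(t^4d)^{1/(2r+1)},\ d^{1/(2r-1)}\big\}.\tag{15}
$$

Then $t^2\sqrt{d/\chi}$ equals the larger of the two terms of $\Psi$, and $\chi^r+t^2\chi^{r-1}\le\Psi$. ∎

## E Proof of Theorem 9(b)

**The coefficient $B$.** Put $\hat D=\hat\Theta-\hat B$ and $\Delta=\hat\Theta-\Theta$. We claim that $\|\hat D-D\|_F\lesssim\mu$. If $\tau\Psi\ge\eta$, then $\hat D=0$, and the claim follows from Proposition 7.

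Otherwise, work in the new coordinates, where $\hat D$ is supported on the corner. Outside the corner, (11) bounds the error by $O(\delta\eta)=O(\tau\Psi)$. On the corner, the error is $\tilde\Delta_{11}-(\hat M-\tilde B_{11})$. The matrices $L_1\hat R$ and $L_2\hat C$ are supported on their first $k_1$ and $k_2$ rows, so

$$
\|\tilde\Delta_{11}\|_F\asymp s^{-1}\|\hat R^\top\Delta\hat C\|_F\lesssim\tau/s+\delta_0\tau\sqrt{rd}\lesssim\tau .
$$

Theorem 8 now proves the claim. Since $\hat B-B=\Delta-(\hat D-D)$, the bound on $\mathcal L_B$ follows.

**The coefficient $A$.** By (F1), Proposition 6 and (10), $\hat\Sigma_F=H\Sigma_FH^\top+O(n^{-1/2})$. Put $\bar a=\bar H^{-\top}a$ and $b'=b-\hat\Gamma\bar a/s^2$. Since $\|a\|\le s(\eta+\|B\|_F)$,

$$
\|b'\|\lesssim\eta+\|B\|_F,\qquad\|H^\top\bar a-a\|\lesssim\delta_0^2\|a\|\le(\eta+\|B\|_F)/\sqrt n .
$$

Also $y-\hat f^\top\bar a=\varepsilon+u^\top b'$. Substituting in (5) gives

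$$
\hat\Sigma_F(\hat a-\bar a)=(\mathbb E_8-\mathbb E)[\hat f(\varepsilon+u^\top b')]+s^{-2}\hat\Gamma^\top\big\{(\Sigma_u-\hat\Sigma_u)b'-\hat\Sigma_u(\hat b-b)\big\}.
$$

Using (F1) and $\delta/s\le n^{-1/2}$, we obtain, for any choice of $\hat B$,

$$
\mathcal L_A\lesssim\frac{\bar\sigma+\|B\|_F}{\sqrt n}+\frac{\|\hat B-B\|_F}s .\tag{16}
$$

Since $\sqrt{rd}\le s$, this gives the stated bound.

**The coefficient $\Phi$.** By (9), $\phi=\mathcal K\operatorname{vec}D$ with $\mathcal K=\Gamma^\top+s^{-2}\Sigma_F^{-1}\Gamma^\top\Sigma_u$. Its estimate $\hat{\mathcal K}$ in (5) satisfies $\|\hat{\mathcal K}\|\lesssim s$ and

$$
\|H^\top\hat{\mathcal K}-\mathcal K\|\lesssim s\delta_0+\delta/s\lesssim s/\sqrt n .
$$

Hence $\mathcal L_\Phi\lesssim\|\hat D-D\|_F+\eta/\sqrt n\lesssim\mu$. ∎

## F Proof of Theorem 10

The hard instances hide a sign at the end of a path of weak rank-one signals. The following lemma bounds the information that crosses the path.

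**Lemma 14.** *Fix $L\ge0$. Let $x_0=1$ and $x_{L+1}=\xi\in\{\pm1\}$. Let $x_1,\dots,x_L$ be independent $N(0,I_q/q)$ vectors, each conditioned to have norm at most 2. For $i\in[n]$ and $j\in[L+1]$, observe a standard Gaussian matrix $Z_{ij}$ of conformable size and*

$$
y_{ij}=\ell_jn^{-1/2}x_{j-1}^\top Z_{ij}x_j+\zeta_{ij},\qquad\zeta_{ij}\sim N(0,1).
$$

*All designs, noises and latent vectors are independent. There is a constant $K_3$, depending only on $L$, with the following property. If $n\ge q$ and $0\le\ell_j\le\sqrt q/K_3$ for all $j$, then the laws of the data under $\xi=\pm1$ satisfy*

$$
\mathrm{TV}\le0.1+K_3\,q^{-L/2}\prod_{j=1}^{L+1}\ell_j .
$$

### F.1 The Reductions

Let $F$ and $U$ have independent standard normal entries, and let $\varepsilon\sim N(0,\sigma^2)$. Unless stated otherwise, $R=s_1(I,0)^\top$ and $C=s_2(I,0)^\top$. Then

$$
y\mid X\sim N\Big(\Big\langle B+\frac{R\Phi C^\top}{1+s^2},X\Big\rangle,\ \varsigma^2\Big),\qquad\varsigma^2=\sigma^2+\frac{\|\Phi\|_F^2}{1+s^2}.\tag{17}
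$$

If $\eta\le\sigma$, put $\Phi_0=0$. Otherwise $k_1k_2\ge2$, and we choose $\Phi_0$ with zero $(1,1)$ entry and $\|\Phi_0\|_F=s\eta/2$. In both cases, $\varsigma\asymp\bar\sigma$ for every admissible $\Phi$ that agrees with $\Phi_0$ off the $(1,1)$ entry.

**Part (a).** Assume $p_2\ge p_1$ and take $\Phi=\Phi_0$. Let $B$ have entries $\pm c\tau$ on an $r\times(p_2-k_2)$ block that avoids the first $k_1$ rows and $k_2$ columns, and zeros elsewhere. These models belong to $\mathcal P$.

The Varshamov–Gilbert bound supplies a subfamily with log-cardinality $\gtrsim rd$ and pairwise distances $\gtrsim c\tau\sqrt{rd}$. The Kullback–Leibler divergences are $n\|B-B'\|_F^2/(2\varsigma^2)\lesssim c^2rd$. For small $c$, Fano's inequality (Tsybakov 2009, Chapter 2) gives the bound on $\mathcal L_B$.

For $A$, take $\Phi=0$ and $B=\beta e_{k_1+1}(e_1+e_{k_2+1})^\top/\sqrt2$. Compare $R$ with the loading whose first column is changed to $s_1(e_1\cos\psi+e_{k_1+1}\sin\psi)$, where $\sin\psi=c/(s\sqrt n)$. Both models are 2-separated and have the same law of $y$ given $X$. Their divergence is

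$$
\frac{nk_2s^4\sin^2\psi}{2(1+s^2)}\le\frac{k_2c^2}2 .
$$

The two values of $\|A\|_F$ are $0$ and $c\beta/\sqrt{2n}$. Since $\mathcal L_A\ge\big|\|\hat A\|_F-\|A\|_F\big|$, Le Cam's two-point bound applies.

**Part (b).** For $\xi=\pm1$ and $\theta\le\eta/4$, we take $B$ with corner $-\xi\theta e_1e_1^\top$, and

$$
\Phi=\Phi_0+\xi\theta\,\frac{1+s^2}s\,e_1e_1^\top,\qquad\text{so that}\qquad A=\Phi_0+\frac{\xi\theta}s\,e_1e_1^\top .
$$

Then $\|\Phi\|_F\le s\eta$. In (17), neither $\varsigma$ nor the corner of the regression coefficient depends on $\xi$.

The loadings are fixed, so $H_1,H_2$ are functions of the data. Each of the events $\mathcal L_B<\theta$, $\mathcal L_A<\theta/s$ and $\mathcal L_\Phi<\theta$ therefore allows $\xi$ to be read off from the sign of one entry. It suffices to hide $\xi$ with $\theta\asymp\mu$.

If $t=\infty$, take $\theta=\eta/4$ and let $B$ vanish off the corner. The two laws then coincide.

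Now let $t<\infty$ in the balanced case. Among the rows after the first $k_1$, choose $r$ disjoint groups of size $q\asymp d$. Do the same among the columns after the first $k_2$. For $j\in[r]$, let $u_j$ and $v_j$ be vectors supported on the $j$th row group and column group. With $\kappa=t/(4\sqrt r)$, put

$$
B=\nu\sum_{j=1}^{r+1}(u_{j-1}-u_j)v_j^\top,\qquad u_0=u_{r+1}=\kappa e_1,\qquad v_{r+1}=\xi\kappa e_1 .
$$

Here $\nu=c\min\{\eta/t^2,\tau\sqrt{d/\chi}\}$, with $\chi$ from (15). The corner has the required form, with $\theta=\nu\kappa^2\asymp c\mu$.

We check that the model is in $\mathcal P$ whenever $\|u_j\|,\|v_j\|\in[1/2,2]$ for all $j\in[r]$. Every vector in $\operatorname{col}(B)$ has the form $\sum_{j=0}^rc_ju_j$ with $\sum_jc_j=0$. Thus $\operatorname{rank}B\le r$, and

$$
\|c_0u_0\|\le2\kappa\sqrt r\,\Big\|\sum_{j\ge1}c_ju_j\Big\|=\frac t2\Big\|\sum_{j\ge1}c_ju_j\Big\| .
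$$

Summation by parts gives the same description of the row space, with $v_{r+1}$ in place of $u_0$. Since $1+t^2/4\le t^2$, the matrix $B$ is $t$-separated. Also $\|B\|_F\lesssim\theta$, so $\|B\|_F\le\beta$ for small $c$.

Outside the corner, $B$ consists of $2r+1$ rank-one blocks with disjoint supports. They are the edges of the path

$$
u_0,\ v_1,\ u_1,\ v_2,\ \dots,\ v_r,\ u_r,\ v_{r+1}.
$$

Split the noise in (17) into $2r+1$ independent parts of equal variance, and reveal a separate response for each block. This only adds information. The corresponding blocks of $X$ are independent standard Gaussian matrices, and fixed signs can be absorbed into them. Put $\ell=\nu\sqrt{(2r+1)n}/\varsigma\lesssim c\sqrt{d/\chi}$.

*Case 1: $t^{4r-2}\le d$.* Here $\chi=(t^4d)^{1/(2r+1)}\ge t^2$. Draw all $2r$ inner vertices from the prior of Lemma 14. The edge strengths are $\kappa\ell,\ell,\dots,\ell,\kappa\ell$, and all are $\lesssim c\sqrt d$. With $L=2r$,

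$$
q^{-L/2}\prod_j\ell_j\lesssim c^{2r+1}t^2\sqrt d\,\chi^{-(2r+1)/2}=c^{2r+1}.
$$

*Case 2: $t^{4r-2}>d$.* Here $\chi=d^{1/(2r-1)}$. Let $v_1$ and $\xi u_r$ be fixed coordinate vectors. The first and last blocks are then known and free of $\xi$. Draw the other $2r-2$ inner vertices from the prior. The remaining path has $L=2r-2$ and all strengths equal to $\ell$, so

$$
q^{-L/2}\prod_j\ell_j\lesssim c^{2r-1}\sqrt d\,\chi^{-(2r-1)/2}=c^{2r-1}.
$$

In both cases, Lemma 14 gives $\mathrm{TV}\le0.2$ for small $c$. Any rule for recovering $\xi$ then errs with probability at least $0.4$ under one of the two priors. Since $q$ is large, each prior gives mass at least $0.95$ to models in $\mathcal P$. Some member of $\mathcal P$ thus has error probability at least $1/4$. ∎

### F.2 Proof of Lemma 14

Let $\mathcal D$ consist of all designs and the responses with $j\le L$. Its joint law with $x_1,\dots,x_L$ does not depend on $\xi$. Put $Y_j=n^{-1/2}\sum_iy_{ij}Z_{ij}$. By (F3), (F1) and Cauchy–Schwarz, with probability at least $0.9$,

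$$
\sup_{\|v\|=\|v'\|=1}\frac1n\sum_i(v^\top Z_{ij}v')^2\lesssim1\quad(j\le L+1),\qquad\|Y_j\|\lesssim\sqrt q\quad(j\le L).
$$

This event is determined by $\mathcal D$. Fix $\mathcal D$ in it.

On the product of the balls of radius 2, the posterior density of $(x_1,\dots,x_L)$ is proportional to

$$
\exp\Big\{-\frac q2\sum_{j=1}^L\|x_j\|^2+\sum_{j=1}^L\psi_j(x_{j-1},x_j)\Big\},\qquad\psi_j(x,x')=\ell_jx^\top Y_jx'-\frac{\ell_j^2}{2n}\sum_i(x^\top Z_{ij}x')^2 .
$$

On these balls, $\|\nabla^2\psi_j\|\lesssim\ell_j\sqrt q+\ell_j^2\lesssim\ell_j\sqrt q$. For large $K_3$, the law of $(x_j,\dots,x_L)$ given $x_{j-1}$ is therefore $(q/2)$-strongly log-concave on a convex set. By the Brascamp–Lieb (1976) inequality, every Lipschitz $\varphi$ has variance at most $(2/q)\operatorname{Lip}(\varphi)^2$ under this law.

The posterior is a Markov chain. Let $\mathcal T_j\varphi(x)=\mathbb E[\varphi(x_j)\mid x_{j-1}=x,\mathcal D]$, where $x_0$ is allowed to range over $[-1,1]$ in the density above. For a unit direction $v$,

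$$
\partial_v\mathcal T_j\varphi(x)=\operatorname{Cov}\big\{\varphi(x_j),\ \partial_v\psi_j(x,x_j)\ \big|\ x_{j-1}=x,\mathcal D\big\}.
$$

The second argument is $O(\ell_j\sqrt q)$-Lipschitz in $x_j$. Cauchy–Schwarz and the variance bound give

$$
\operatorname{Lip}(\mathcal T_j\varphi)\lesssim\frac{\ell_j}{\sqrt q}\operatorname{Lip}(\varphi).\tag{18}
$$

Take any test with values in $[0,1]$. Let $\varphi(x)$ be its expectation given $\mathcal D$ and $\xi x_L=x$. The last $n$ responses are Gaussian with identity covariance and a mean linear in $x$, so $\operatorname{Lip}(\varphi)\lesssim\ell_{L+1}$.

Since $\psi_j(-x,-x')=\psi_j(x,x')$, the expectation of the test given $\mathcal D$ under the sign $\xi$ is $\mathcal T_1\cdots\mathcal T_L\varphi(\xi)$. By (18), its two values differ by $O(q^{-L/2}\prod_{j\le L+1}\ell_j)$. Averaging over $\mathcal D$ and adding $0.1$ for the excluded event proves the lemma. ∎
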